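# A PRIMAL-DUAL ALGORITHM WITH SILVER CORRECTION STEPS: THE OPTIMAL NON-ERGODIC EXPONENT FOR FIXED PROXIMAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For saddle-point problems with bilinear coupling, the last iterate of the standard constant-step primal-dual algorithms has worst-case error of order $1/\sqrt t$. Step sizes alone were recently shown to improve this order for unconstrained biaffine problems. We show that they also do so under arbitrary convex constraints and nonsmooth terms, provided that a saddle point exists. We study a prediction-correction iteration of extragradient type with fixed proximal parameters and predetermined correction step sizes, both chosen for a given horizon $t$. Without averaging, anchoring or momentum, its last iterate has restricted duality gap $O(t^{-\nu})$, where $\nu=\frac12\log_2(1+\sqrt2)\approx0.6358$. We also prove that no fixed proximal parameters and predetermined positive correction step sizes give this iteration a larger dimension-free exponent, even on polyhedral problems. Under an error bound with known condition number $\chi$, accuracy $\varepsilon$ is reached in $O(\chi^{1.573}\log(1/\varepsilon))$ iterations.

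**Key words:** *saddle-point problem, primal-dual algorithm, extragradient method, silver step size, non-ergodic convergence rate, lower bound*

**Mathematics Subject Classification:** *90C25, 90C47, 65K10*

## 1 Introduction

Let $\theta_1$ and $\theta_2$ be closed proper convex functions with domains $\mathcal X\subseteq\Re^n$ and $\mathcal Y\subseteq\Re^m$, and let $A\in\Re^{m\times n}$. With $\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)$, the problem is to find $(x^*,y^*)\in\mathcal X\times\mathcal Y$ such that

$$\Phi(x^*,y)\le\Phi(x^*,y^*)\le\Phi(x,y^*)\qquad\forall\,x\in\mathcal X,\ y\in\mathcal Y. \tag{1.1}$$

We always assume that such a point exists. Linear and conic programs, matrix games and total variation (TV) models in imaging are instances of (1.1).

Many primal-dual algorithms for (1.1) are built on the step

$$\left\{\begin{array}{l}\tilde x^k:=\operatorname{Arg\,min}\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\ \bar x^k:=\tilde x^k+\eta(\tilde x^k-x^k),\\ \tilde y^k:=\operatorname{Arg\,max}\{\Phi(\bar x^k,y)-\frac s2\|y-y^k\|^2\mid y\in\mathcal Y\}.\end{array}\right. \tag{1.2}$$

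In [5], the output of (1.2) with $\eta=1$ is the new iterate, and $rs>\|AA^T\|$ is required. In [10], it was treated as a predictor, and a correction step allowed the weaker condition

$$rs>\frac{(1+\eta)^2}{4}\|AA^T\|. \tag{1.3}$$

Li, Li and Wu [16] showed that a constant correction step size suffices under (1.3). They obtained the rates $O(1/t)$ in ergodic sense and $o(1/\sqrt t)$ in non-ergodic sense, and they pointed out that (1.3) leaves $r$ and $s$ free when $\eta=-1$. The purpose of such refinements is to gain speed from the step sizes. This raises the question of whether step sizes can improve the *order* of the non-ergodic rate, and by how much.

For constant steps the answer is negative. The worst-case order $1/\sqrt t$ is exact for the extragradient method [4, 8, 15] and for the method of [5], see [17]. The order $1/t$ is available if the iteration is changed by averaging, anchoring or momentum [5, 14, 19, 24]. With variable steps alone, it was attained on unconstrained bilinear problems by using negative steps [21]. It was nearly attained by the extragradient method on unconstrained biaffine problems in [22], where the extension beyond that class was posed as the main open question. These rates come from polynomial estimates on the spectrum of $A$, which do not apply once projections or proximal maps are present.

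In convex minimization, the silver step sizes of [1] accelerate gradient descent, and also proximal gradient descent [3]. Their exponent $\log_2(1+\sqrt2)$ was proved optimal in [23], following [13, 18]; see also [12]. A primal-dual iteration is not a gradient method, so these results do not apply to it directly.

In this paper we use the freedom at $\eta=-1$ to take $r$ and $s$ very small. We replace the linear correction of [16] by a proximal correction with a variable step size. Put

$$\rho:=1+\sqrt2,\qquad \nu:=\tfrac12\log_2\rho=0.6357\ldots$$

Our contributions are the following.

(1). For each horizon $t$, we give explicit parameters, depending only on $t$ and a bound for $\|A\|$, for which the last iterate has restricted duality gap $O(t^{-\nu})$ (Theorem 4.6). To our knowledge, this is the first worst-case last-iterate exponent above $1/2$ obtained by step sizes alone for the whole class (1.1).

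(2). Periodic repetition of the step sizes gives global convergence (Theorem 4.5). Under an error bound with known condition number $\chi$, the complexity is $O(\chi^{1/\nu}\log(1/\varepsilon))$ (Theorem 4.8). The corresponding factor is $\chi^2$ for constant steps [17], and $\chi$ for restarted averaging [2].

(3). The exponent $\nu$ is optimal for this iteration among all constants $r,s>0$ and all predetermined positive correction step sizes, when the dimension is unrestricted (Theorem 5.1). The hard problems have linear $\theta_1,\theta_2$ on polyhedra.

Section 2 collects notation and elementary lemmas. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bound, and Section 6 concludes.

## 2 Preliminaries

Write $u=(x,y)$, $\Omega:=\mathcal X\times\mathcal Y$ and $\theta(u):=\theta_1(x)+\theta_2(y)$. Let $H:=\operatorname{diag}(rI_n,sI_m)$ and $Su:=(-A^Ty,Ax)$. The matrix $S$ is skew-symmetric, and $\|S\|=\|A\|$. For $u$ and $w=(x',y')$ in $\Omega$, define

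$$\Psi(u,w):=\Phi(x,y')-\Phi(x',y)=\theta(u)-\theta(w)+u^TSw .$$

This function is convex in $u$ and concave in $w$, and $\Psi(u,u)=0$. The saddle-point set $\Omega^*$ consists of the points $u^*$ with $\Psi(u^*,\cdot)\le0$ on $\Omega$. It is also the zero set of the maximal monotone operator $\mathcal T:=\partial\theta+S$.

Given $u^*\in\Omega^*$ and $D>0$, we measure accuracy by the restricted duality gap

$$\operatorname{Gap}_D(u):=\sup\{\Psi(u,w)\mid w\in\Omega,\ \|w-u^*\|\le D\}.$$

It is the full duality gap if $D\ge\operatorname{diam}\Omega$. The analysis uses the regularized gap function [6, 7]

$$G(u):=\max_{w\in\Omega}\Big\{\Psi(u,w)-\tfrac12\|w-u\|_H^2\Big\}. \tag{2.1}$$

**Lemma 2.1.** *Let $u\in\Omega$, and let $\tilde u$ be the maximizer in (2.1). Then*

$$\Psi(u,w)\le G(u)+\tfrac12\|w-u\|_H^2-\tfrac12\|w-\tilde u\|_H^2\qquad\forall\,w\in\Omega. \tag{2.2}$$

*In particular, $G(u)\ge\frac12\|u-\tilde u\|_H^2$.*

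*Proof.* The function maximized in (2.1) is 1-strongly concave in the $H$-norm. For the second assertion, take $w=u$. □

The next two lemmas are needed only in Section 5.

**Lemma 2.2.** *Let $K=\{v\ge0\mid\sum_jv_j\le\delta\}$ with $\delta>0$. Let $v\in K$, and let $\tilde v$ be the projection of $v+w$ onto $K$.*

(a) *If $w_j\le-\delta$, or if $w_j\le w_l-2\delta$ for some $l$, then $\tilde v_j=0$.*

(b) *If $w_l\ge\delta$ for some $l$, then $\sum_j\tilde v_j=\delta$.*

*Proof.* We have $\tilde v_j=(v_j+w_j-\lambda)_+$ for some $\lambda\ge0$, and $\lambda=0$ unless $\sum_j\tilde v_j=\delta$. Since $\tilde v_l\le\delta$, also $\lambda\ge w_l-\delta$. Both assertions now follow from $0\le v_j\le\delta$. □

**Lemma 2.3.** *Let $p>2\nu$ and $\vartheta_p:=4^{2\nu-p}$. If $X,Y,b>0$ and $Z:=X+b+Y$ satisfy $\vartheta_pbZ=XY$, then $Z^{1/p}\le X^{1/p}+Y^{1/p}$.*

*Proof.* Let $f(\xi):=\log(1+\xi^{2\nu})+\log(1+(1-\xi)^{2\nu})$. On $(0,\frac12]$, its derivative has the sign of

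$$(1-\xi)^{1-2\nu}+(1-\xi)-\xi^{1-2\nu}-\xi .$$

This expression is concave there and vanishes at $\frac12$. It is therefore nonnegative exactly on an interval ending at $\frac12$, so $f$ is largest on $[0,\frac12]$ at an endpoint. Since $f(0)=f(\frac12)=\log2$, symmetry gives $f\le\log2$ on $[0,1]$. Together with $\xi(1-\xi)\le\frac14$, this yields

$$\xi^p+(1-\xi)^p+\xi^p(1-\xi)^p/\vartheta_p\le e^{f(\xi)}-1\le1 .$$

Thus the decreasing function $z\mapsto (X+Y)/z+XY/(\vartheta_pz^2)$ is at most 1 at $z=(X^{1/p}+Y^{1/p})^p$. It equals 1 at $z=Z$, which proves the lemma. □

## 3 A Primal-Dual Algorithm with Silver Correction Steps

We first state the iteration for arbitrary step sizes.

> **Algorithm 1: A primal-dual algorithm with variable correction steps for (1.1).**
>
> **Step 0.** Fix $r,s>0$, positive numbers $\alpha_0,\alpha_1,\ldots$, and $u^0\in\Omega$.
>
> **Step 1 [Prediction Step].** Compute $\tilde u^k=(\tilde x^k,\tilde y^k)$ from (1.2) with $\eta=-1$, that is, with $\bar x^k=x^k$.
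>
> **Step 2 [Correction Step].** Compute
> $$\left\{\begin{array}{l}x^{k+1}:=\operatorname{Arg\,min}\{\Phi(x,\tilde y^k)+\frac r{2\alpha_k}\|x-x^k\|^2\mid x\in\mathcal X\},\\ y^{k+1}:=\operatorname{Arg\,max}\{\Phi(\tilde x^k,y)-\frac s{2\alpha_k}\|y-y^k\|^2\mid y\in\mathcal Y\}.\end{array}\right.$$

In the notation of Section 2, $\tilde u^k$ is the maximizer in (2.1) for $u=u^k$, and

$$u^{k+1}=\operatorname{Arg\,min}\big\{\alpha_k\Psi(u,\tilde u^k)+\tfrac12\|u-u^k\|_H^2\mid u\in\Omega\big\}. \tag{3.1}$$

Let $\beta:=\sqrt2-1$. We will use the identities

$$\rho\beta=1,\qquad \rho=2+\beta,\qquad \beta^2=1-2\beta,\qquad \rho^2=1+2\rho=\frac{1+\rho}{1-\beta}.$$

Given an integer $J\ge0$ and $\sigma>0$, put $\sigma_j:=\sigma\rho^{j-J}$ and define

$$\pi_0:=(\sigma_0),\qquad\pi_{j+1}:=(\pi_j,\ \beta\sigma_j,\ \pi_j).$$

The entries of $\pi_j$ add up to $\sigma_j$. We call $\pi_J$ the *silver cycle* with parameters $(J,\sigma)$. Its length is $N:=2^{J+1}-1$.

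**Condition of Step Sizes:**

$$0<\sigma\le2^{-14},\qquad rs\ge2\sigma\rho^{-J}\|AA^T\|. \tag{3.2}$$

**Remark 3.1.** Algorithm 1 is the proximal form of the extragradient method [15] with different extrapolation and update step sizes, as in [11]. Only $u^k$ passes from one iteration to the next. The recursive pattern of $\pi_J$ comes from [1]. What is new is its use with very long prediction steps, and the analysis.

**Remark 3.2.** The exponent has a simple motivation. Suppose that $\|A\|=1$ and that $y^k$ were frozen. The $x$-iteration would be proximal gradient descent on Nesterov's smoothing [19] of the primal objective. By [3], its error would be $O(t^{-2\nu}/s)$, in addition to a smoothing error $O(s)$. These balance at $s=t^{-\nu}$. In Algorithm 1, however, the center of the smoothing moves at every step. The analysis must show that the long steps do not amplify this motion.

## 4 Convergence Analysis

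### 4.1 Contraction properties

The substitution $(x,y)\to(\sqrt r\,x,\sqrt s\,y)$ turns $H$ into the identity and $A$ into $A/\sqrt{rs}$. In Lemmas 4.1–4.3 and in the proof of Theorem 4.4, we therefore take $r=s=1$.

Put $R_k(w):=G(u^k)+\frac12\|w-u^k\|^2$, so that $R_k(\tilde u^k)=\Psi(u^k,\tilde u^k)$. By (3.1), $(u^k-u^{k+1})/\alpha_k$ is a subgradient of $\Psi(\cdot,\tilde u^k)$ at $u^{k+1}$. Hence

$$g^{k+1}:=(u^k-u^{k+1})/\alpha_k+S(\tilde u^{k+1}-\tilde u^k)$$

is a subgradient of $\Psi(\cdot,\tilde u^{k+1})$ at $u^{k+1}$. For a block of iterations $I=\{a,\ldots,b-1\}$, define

$$\mu_I:=\sum_{k\in I}\alpha_k,\qquad v_I:=\frac1{\mu_I}\sum_{k\in I}\alpha_k\tilde u^k,\qquad E_I:=\sum_{k\in I}\Big(\alpha_k\Psi(u^{k+1},\tilde u^k)+\tfrac12\|u^k-u^{k+1}\|^2\Big).$$

**Lemma 4.1.** *For every $w\in\Omega$,*

$$E_I+\tfrac12\|w-u^b\|^2-\tfrac12\|w-u^a\|^2\le\mu_I\Psi(w,v_I). \tag{4.1}$$

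*Proof.* The subgradient inequality gives

$$\alpha_k\Psi(w,\tilde u^k)\ge\alpha_k\Psi(u^{k+1},\tilde u^k)+(u^k-u^{k+1})^T(w-u^{k+1}).$$

The last term equals $\frac12(\|u^k-u^{k+1}\|^2+\|w-u^{k+1}\|^2-\|w-u^k\|^2)$. Sum over $I$ and use the concavity of $\Psi(w,\cdot)$. □

We need a lower bound for $E_I$. Say that $I$ has *property $P(\delta,\kappa)$* if

$$E_I\ge\mu_I\big(R_b(v_I)-\delta\|v_I-\tilde u^b\|^2\big)+\frac{1-\kappa}2\,\mu_I^2\|g^b\|^2. \tag{4.2}$$

The two parameters record the losses caused by the moving center. Increasing either one weakens the property.

**Lemma 4.2.** *If $2\alpha_k\|S\|^2\le1$, then $\{k\}$ has property $P(0,2\alpha_k)$.*

*Proof.* Put $\alpha:=\alpha_k$, $p:=u^k-u^{k+1}$, $\zeta:=\tilde u^{k+1}-\tilde u^k$ and $q:=\alpha g^{k+1}=p+\alpha S\zeta$. The function

$$u\mapsto\big(\Psi(u,\tilde u^{k+1})-\tfrac12\|\tilde u^{k+1}-u\|^2\big)-\big(\Psi(u,\tilde u^k)-\tfrac12\|\tilde u^k-u\|^2\big)$$

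is affine with gradient $S\zeta+\zeta$. By (2.2), its value at $u^k$ is at most $-\frac12\|\zeta\|^2$. Its value at $u^{k+1}$ is $R_{k+1}(\tilde u^k)-\Psi(u^{k+1},\tilde u^k)$. Using $\zeta^TS\zeta=0$, we get

$$\begin{aligned}E_{\{k\}}-\alpha R_{k+1}(\tilde u^k)&\ge\tfrac12\|p\|^2+\alpha(S\zeta+\zeta)^Tp+\tfrac\alpha2\|\zeta\|^2\\&=\tfrac12\|q\|^2+\alpha\zeta^Tq+\tfrac\alpha2\big(\|\zeta\|^2-\alpha\|S\zeta\|^2\big)\\&\ge\tfrac12\|q\|^2+\alpha\zeta^Tq+\tfrac\alpha4\|\zeta\|^2\ \ge\ (\tfrac12-\alpha)\|q\|^2.\qquad\square\end{aligned}$$

The next lemma is the main step. Joining two blocks by one intermediate step is the technique of [1, 9, 25] for gradient descent. Here it must also carry $\delta$ and $\kappa$. The decisive point is that the inherited loss $\kappa$ only doubles, while the sum of the step sizes grows by the factor $\rho>2$.

**Lemma 4.3.** *Let $I_1=\{a,\ldots,c-1\}$ and $I_2=\{c+1,\ldots,b-1\}$ have property $P(\delta,\kappa)$, where $\delta,\kappa\ge0$. Suppose that $\mu_{I_1}=\mu_{I_2}=\mu$ and $\alpha_c=\beta\mu$. Let $\delta<\delta'\le\frac1{16}$, and put*

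$$\lambda:=\frac{\mu}{\delta'-\delta},\qquad\kappa':=2\kappa+2\lambda .$$

*If $16\delta'^2\le3(\delta'-\delta)$ and $\kappa'\le\frac14$, then $I=\{a,\ldots,b-1\}$ has property $P(\delta',\kappa')$.*

*Proof.* Write $v_i:=v_{I_i}$ and

$$p:=(u^c-u^{c+1})/\beta,\quad q:=\mu g^c,\quad z:=u^{c+1}-u^b,\quad d:=u^c-u^b=\beta p+z,\quad\zeta:=\tilde u^c-\tilde u^b,$$

$$T:=\tfrac{1-\kappa}2\mu^2\|g^b\|^2,\qquad V:=\mu\|v_2-\tilde u^b\|^2,\qquad\Delta:=\mu\big(R_c(\tilde u^c)-R_b(\tilde u^c)\big).$$

For every $w$ we then have

$$\mu\big(R_c(w)-R_b(w)\big)=\Delta-\mu d^T(w-\tilde u^c). \tag{4.3}$$

1) *The middle step.* The vectors $q$ and $p$ are subgradients of $\mu\Psi(\cdot,\tilde u^c)$ at $u^c$ and $u^{c+1}$, respectively. Therefore

$$q^Tp\ge\|p\|^2,\qquad\mu\Psi(u^{c+1},\tilde u^c)\ge\mu R_c(\tilde u^c)-\beta q^Tp, \tag{4.4}$$

and $\mu\Psi(u^b,\tilde u^c)\ge\mu\Psi(u^{c+1},\tilde u^c)-p^Tz$. By (2.2), $\Psi(u^b,\tilde u^c)\le R_b(\tilde u^c)-\frac12\|\zeta\|^2$. It follows that

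$$\Delta\le\beta q^Tp+p^Tz-\tfrac\mu2\|\zeta\|^2. \tag{4.5}$$

2) *The second block.* By hypothesis, $E_{I_2}\ge\mu R_b(v_2)-\delta V+T$. Apply (4.1) to $I_2$ with $w=u^b$, and bound its right-hand side by (2.2). This gives

$$\tfrac12\|z\|^2\ge T+(\tfrac12-\delta)V. \tag{4.6}$$

Doing the same with $w=u^c$ and using (4.3), we obtain

$$T-\delta V+\beta p^Tz+\tfrac12\|z\|^2\le\Delta-\mu d^T(v_2-\tilde u^c)-\tfrac\mu2\|v_2-\tilde u^c\|^2\le\Delta+\tfrac\mu2\|d\|^2. \tag{4.7}$$

3) *Adding the three parts.* The function $F(w):=R_b(w)-\delta'\|w-\tilde u^b\|^2$ is convex, and $\mu_I=\rho\mu$. Hence $X:=E_I-\mu_IF(v_I)$ satisfies

$$X\ge\big(E_{I_1}-\mu F(v_1)\big)+\big(E_{\{c\}}-\beta\mu F(\tilde u^c)\big)+\big(E_{I_2}-\mu F(v_2)\big).$$

The third term is at least $T$. By (4.4), the second is at least $\beta\Delta-\beta^2q^Tp+\frac12\beta^2\|p\|^2$. With $\xi:=v_1-\tilde u^c$, (4.2) and (4.3) show that the first is at least

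$$\Delta+\tfrac{1-\kappa}2\|q\|^2+\mu\big(\delta'\|\xi+\zeta\|^2-\delta\|\xi\|^2-d^T\xi\big).$$

Minimizing over $\xi$, we bound the last summand from below by

$$-\frac{\mu\|2\delta'\zeta-d\|^2}{4(\delta'-\delta)}\ge-\tfrac38\mu\|\zeta\|^2-\tfrac\lambda2\|d\|^2 .$$

Consequently,

$$X\ge(1+\beta)\Delta+T+\tfrac{1-\kappa}2\|q\|^2-\beta^2q^Tp+\tfrac{\beta^2}2\|p\|^2-\tfrac38\mu\|\zeta\|^2-\tfrac\lambda2\|d\|^2. \tag{4.8}$$

4) *Eliminating $\Delta$.* Put $\tau:=(\kappa+4\beta^2\lambda)/(1-\beta)$. Since $\kappa+\lambda\le\frac18$, we have $\tau\le\frac14$. In (4.8), write

$$(1+\beta)\Delta=(\rho-\tau)\Delta-(1-\tau)\Delta,$$

and apply (4.7) to the first part and (4.5) to the second. The resulting coefficient of $\|\zeta\|^2$ is nonnegative. As $\rho\mu\le\lambda$, we get

$$X\ge(1+\rho-\tau)T-\rho\delta V+\tfrac{\rho-\tau}2\|z\|^2+\tau(1-\beta)p^Tz-\lambda\|d\|^2+Q,$$

where

$$Q:=\tfrac{1-\kappa}2\|q\|^2-(1-\beta-\tau\beta)q^Tp+\tfrac{\beta^2}2\|p\|^2 .$$

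From $\|q\|^2\ge2q^Tp-\|p\|^2$, (4.4) and $\kappa<\beta$, we have

$$Q\ge(\beta+\tau\beta-\kappa)q^Tp-(\beta-\tfrac\kappa2)\|p\|^2\ge(\tau\beta-\tfrac\kappa2)\|p\|^2 .$$

Now use $2p^Tz\ge-\beta\|p\|^2-\rho\|z\|^2$ and $\|d\|^2\le2\beta^2\|p\|^2+2\|z\|^2$. The total coefficient of $\|p\|^2$ becomes $\frac12(\tau(1-\beta)-\kappa-4\beta^2\lambda)=0$. Thus

$$X\ge(1+\rho-\tau)T-\rho\delta V+\big(\rho(1-\tau)-4\lambda\big)\tfrac12\|z\|^2 .$$

Here $\rho(1-\tau)-4\lambda\ge1$ and $\frac12-\delta\ge\rho\delta$. So (4.6) yields

$$X\ge\big(1+2\rho-(1+\rho)\tau-4\lambda\big)T=\rho^2(1-\kappa-8\beta^2\lambda)T\ge\tfrac{1-\kappa'}2(\rho\mu)^2\|g^b\|^2,$$

where the last step uses $8\beta^2<2$. This is (4.2) for $I$. □

We can now show that a complete cycle is contractive with respect to $\Omega^*$.

**Theorem 4.4.** *Let (3.2) hold, and let $(\alpha_0,\ldots,\alpha_{N-1})=\pi_J$. Then, for all $u^*\in\Omega^*$,*

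$$\|u^N-u^*\|_H^2+\sigma G(u^N)+\tfrac34\sigma^2\operatorname{dist}^2_{H^{-1}}\big(0,\mathcal T(x^N,\tilde y^N)\big)\le\|u^0-u^*\|_H^2. \tag{4.9}$$

*Proof.* Define

$$\delta_j:=\frac1{8(J-j+2)},\qquad\kappa_0:=2\sigma_0,\qquad\kappa_{j+1}:=2\kappa_j+\frac{2\sigma_j}{\delta_{j+1}-\delta_j}.$$

For $i:=J-j\ge1$, we have

$$\delta_{j+1}-\delta_j=\frac1{8(i+1)(i+2)},\qquad\frac{\delta_{j+1}^2}{\delta_{j+1}-\delta_j}=\frac{i+2}{8(i+1)}\le\frac3{16}.$$

The numbers $\kappa_j$ increase, and

$$\kappa_J=2\sigma(2\beta)^J+8\sigma\sum_{i=1}^J(i+1)(i+2)(2\beta)^i\le\frac{16\sigma}{(1-2\beta)^3}=16\rho^6\sigma<\frac14 .$$

Condition (3.2) gives $2\sigma_0\|S\|^2\le1$. By Lemmas 4.2 and 4.3 and induction, every block with step sizes $\pi_j$ has property $P(\delta_j,\kappa_j)$. In particular, $I=\{0,\ldots,N-1\}$ has property $P(\frac1{16},\frac14)$. By Lemma 2.1,

$$R_N(v_I)-\tfrac1{16}\|v_I-\tilde u^N\|^2\ge G(u^N)-\tfrac18\|u^N-\tilde u^N\|^2\ge\tfrac34G(u^N).$$

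Take $w=u^*$ in (4.1). Since $\Psi(u^*,v_I)\le0$, we obtain

$$\|u^N-u^*\|^2+\tfrac32\sigma G(u^N)+\tfrac34\sigma^2\|g^N\|^2\le\|u^0-u^*\|^2 .$$

Finally, the $x$-part of $g^N$ lies in $\partial\theta_1(x^N)-A^T\tilde y^N$, and $y^N-\tilde y^N\in\partial\theta_2(\tilde y^N)+Ax^N$. Hence $\operatorname{dist}^2(0,\mathcal T(x^N,\tilde y^N))\le\|g^N\|^2+2G(u^N)$. As $\frac32\sigma^2\le\frac12\sigma$, (4.9) follows. □

### 4.2 Global convergence

**Theorem 4.5.** *If (3.2) holds and $\pi_J$ is repeated periodically, then $\{u^k\}$ converges to a point of $\Omega^*$.*

*Proof.* By (4.9), $\{u^{lN}\}$ is bounded and $G(u^{lN})\to0$. Lemma 2.1 gives $u^{lN}-\tilde u^{lN}\to0$. Any cluster point $u^\infty$ is thus a fixed point of the continuous prediction map, which means that $0\in\mathcal Tu^\infty$. Applying (4.9) with $u^*=u^\infty$ shows that $u^{lN}\to u^\infty$. Each of the $N$ iteration maps is continuous and fixes $u^\infty$, so the whole sequence converges. □

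### 4.3 Convergence rate in non-ergodic sense

**Theorem 4.6.** *Let $t\ge1$, let $L>0$ satisfy $L\ge\|A\|$, and let $\sigma=2^{-14}$. Let $J$ be the largest integer with $N=2^{J+1}-1\le t$, and take*

$$r=s=L\sqrt{2\sigma\rho^{-J}}. \tag{4.10}$$

*Run Algorithm 1 with $t-N$ correction steps of size $\sigma\rho^{-J}$, followed by $\pi_J$. If $u^*\in\Omega^*$ and $\|u^0-u^*\|\le D$, then*

$$\operatorname{Gap}_D(u^t)\le\frac{440\,LD^2}{t^{\nu}},\qquad\operatorname{dist}\big(0,\mathcal T(x^t,\tilde y^t)\big)\le\frac{510\,LD}{t^{\nu}} .$$

*Proof.* Each initial step is a silver cycle with parameters $(0,\sigma\rho^{-J})$, and it satisfies (3.2). So these steps do not increase the distance to $u^*$. Applying Theorem 4.4 to the last $N$ steps gives

$$\|u^t-u^*\|\le D,\qquad G(u^t)\le\frac{rD^2}\sigma,\qquad\operatorname{dist}\big(0,\mathcal T(x^t,\tilde y^t)\big)\le\frac{2rD}{\sqrt3\,\sigma}.$$

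By (2.2), $\operatorname{Gap}_D(u^t)\le G(u^t)+2rD^2$. Since $2^J>t/4$, we have $\rho^{-J/2}<\rho t^{-\nu}$. Therefore $r/\sigma\le2^{15/2}\rho Lt^{-\nu}\le438Lt^{-\nu}$, and both bounds follow. □

**Remark 4.7.** If no horizon is given, one can run the cycles $J=0,1,2,\ldots$ in turn, resetting $r=s$ by (4.10) for each. At the end of a cycle, that cycle accounts for at least half of all iterations so far. The rate $O(t^{-\nu})$ thus holds at these times. It is not asserted inside a cycle.

### 4.4 Convergence rate under an error bound

Let $u^*\in\Omega^*$, and let $\mathcal B$ be the closed ball with center $u^*$ and radius $\|u^0-u^*\|$. With $L$ as above, suppose that for some $\chi\ge1$,

$$\operatorname{dist}(w,\Omega^*)\le\frac\chi L\operatorname{dist}(0,\mathcal Tw)\qquad\forall\,w\in\mathcal B. \tag{4.11}$$

Such a $\chi$ exists whenever the graph of $\mathcal T$ is a finite union of polyhedra [20]. This covers linear programs, matrix games and anisotropic TV models with quadratic fidelity.

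**Theorem 4.8.** *Assume (4.11). Let $\sigma=2^{-14}$, let $J$ be the least integer with $\rho^J\ge\chi^2$, and choose $r,s$ by (4.10). If $\pi_J$ is repeated periodically, then $N\le4\chi^{1/\nu}$ and*

$$\operatorname{dist}^2(u^{lN},\Omega^*)\le(1+\sigma/8)^{-l}\operatorname{dist}^2(u^0,\Omega^*)\qquad\forall\,l\ge0 .$$

*Proof.* The bound on $N$ follows from $\rho^{J-1}<\chi^2$. Note also that $r\le L/\chi$.

By (4.9), $u:=u^{lN}$ lies in $\mathcal B$. So does $w:=(I+\mathcal T/r)^{-1}u$, because the resolvent is nonexpansive and fixes $u^*$. The vector $r(u-w)\in\mathcal Tw$ is a subgradient of $\Psi(\cdot,w)$ at $w$. Hence $\Psi(u,w)\ge r\|u-w\|^2$, and so $G(u)\ge\frac r2\|u-w\|^2$.

By (4.11), $\operatorname{dist}(u,\Omega^*)\le2\|u-w\|$. Thus $G(u)\ge\frac r8\operatorname{dist}^2(u,\Omega^*)$. Insert this in (4.9), taking the saddle point nearest to the start of each cycle. □

## 5 Optimality of the Exponent

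Call (1.1) a *test problem* if $\theta_1,\theta_2$ are linear on polyhedra $\mathcal X,\mathcal Y$, $\|A\|\le1$, $u^*=0$ is a saddle point, and the initial point $u^0\in\Omega$ has norm 1.

**Theorem 5.1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For all $t\ge1$ and all positive $r,s,\alpha_0,\ldots,\alpha_{t-1}$, there is a test problem, depending on these data, on which Algorithm 1 gives*

$$\operatorname{Gap}_1(u^t)\ge c_\varepsilon\,t^{-\nu-\varepsilon}.$$

The proof combines a slow rotation with a chain of constraints. Three ideas are taken from lower bounds for gradient descent: selecting long steps as checkpoints [18], coupling consecutive coordinates in a chain [13], and bending the trajectory just before each checkpoint [23]. Lemma 5.5 is a weighted form of the extremal argument in [13, 23].

The hard functions of those papers do not suffice here, because the dual iterate perturbs every primal step and itself depends on the whole problem. We build a polyhedral chain that tolerates every such perturbation. The circular dependence is then resolved by Brouwer's theorem.

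### 5.1 Two families of test problems

**Lemma 5.2.** *Let $\Sigma:=\frac1{rs}\sum_{k<t}\min\{2\alpha_k,1\}$. Some test problem has $\operatorname{Gap}_1(u^t)\ge(2+4\Sigma)^{-1/2}$.*

*Proof.* Take $\Phi(x,y)=\omega xy$ on $\Re\times\Re$, with $\omega:=(1+2\Sigma)^{-1/2}$, and put $\mu:=\omega^2/(rs)$. Iteration $k$ is a linear map with determinant

$$(1-\alpha_k\mu)^2+\alpha_k^2\mu\ge1-\mu\min\{2\alpha_k,1\}.$$

The product of the determinants is at least $1-\omega^2\Sigma\ge\frac12$. So some unit vector $u^0$ gives $\|u^t\|^2\ge\frac12$. Finally, $\operatorname{Gap}_1(u^t)=\omega\|u^t\|$. □

**Remark 5.3.** Since $\Sigma\le t/(rs)$, no correction step sizes improve the order $1/\sqrt t$ while $rs$ stays bounded away from zero. Very long prediction steps are therefore necessary, and (1.3) permits them precisely at $\eta=-1$.

For the second family, fix an integer $M\ge1$ and put

$$\phi:=\frac\pi{2M+2},\qquad\vartheta:=\cos^{2M+1}\phi,\qquad\Lambda:=\sqrt{2M+2},\qquad h_k:=\frac{\alpha_k}{\Lambda^2rs}.$$

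Note that $\vartheta\to1$ as $M\to\infty$.

**Lemma 5.4.** *There is $C\ge1$, depending only on $M$, with the following property. Let $q\ge0$ and $-1=k_0<k_1<\cdots<k_{q+1}=t$, where $h_{k_i}>C$ for $1\le i\le q$. Put*

$$\mu_i:=\sum_{k_{i-1}<k<k_i}h_k,\qquad a:=\prod_{i=1}^q\frac{\vartheta(h_{k_i}-C)}{\mu_i+C}.$$

*Then some test problem has*

$$\operatorname{Gap}_1(u^t)\ge\frac a{2\Lambda}\min\Big\{1,\frac a{2\Lambda s(\mu_{q+1}+C)}\Big\}. \tag{5.1}$$

*Proof.* 1) *Constants.* Let $d_j:=(\cos\phi)^{2j}(\cos j\phi,\sin j\phi)$ for $0\le j\le M$. Then $\|d_j\|\le1$, $\|d_j-d_{j-1}\|\le1$, and the second coordinate of $d_M$ is $\vartheta$.

The numbers $(d_{j-1}-d_j)^Td_l$, for $j\ge1$ and $0\le l\le j$, are positive. For $l<j$, this is because $d_{j-1}$ is longer than $d_j$ and makes a smaller angle with $d_l$. For $l=j$, it follows from $d_{j-1}^Td_j=\|d_j\|^2/\cos\phi$. Let $\kappa\in(0,1]$ be a lower bound for these numbers and for both coordinates of $d_1,\ldots,d_M$. Define

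$$T_{M+1}:=0,\qquad T_j:=T_{j+1}+(T_{j+1}+4)/\kappa\quad(j=M,\ldots,1),$$

$$C_0:=M(T_1+2),\quad C_1:=\frac{C_0+T_1+2}\kappa,\quad C_2:=T_1+\frac{C_0+C_1+2}\kappa,\quad C:=\frac{C_2}\vartheta .$$

Starting from $a_1:=1$ and $\ell_1:=0$, put

$$\delta_i:=\frac{a_i}{\mu_i+C},\qquad a_{i+1}:=\vartheta(h_{k_i}-C)\delta_i,\qquad\ell_{i+1}:=C_2\delta_i\qquad(1\le i\le q).$$

Thus $a_{q+1}=a$. Let $\delta_{q+1}:=a/(2\mu_{q+1}+2C)$.

2) *The problem.* Let $\mathcal X=\Re^{q+1}$. For $1\le i\le q$, *link $i$* consists of the affine functions

$$w_{ij}(z_i):=d_j^Tz_i-c_{ij}\quad(0\le j\le M),\qquad z_i:=(x_i,-x_{i+1}).$$

The offsets $c_{ij}$ are chosen below. Link $q+1$ is the single function $x_{q+1}-\ell_{q+1}-\delta_{q+1}$. Collect all these functions in a vector $Bx-c$. Each coordinate of $x$ occurs in at most two links, so $\|B\|\le\Lambda$.

Let $K$ be the product over the links of the simplices $\{v_i\ge0\mid\sum_jv_{ij}\le\delta_i\}$. Take

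$$\Phi(x,y):=\Lambda^{-1}y^T(Bx-c),\qquad\mathcal Y:=(\Lambda s)^{-1}K,\qquad x^0:=(1,0,\ldots,0),\qquad y^0:=0 .$$

In the variable $v:=\Lambda sy$, Algorithm 1 satisfies

$$\tilde v^k=P_K(v^k+Bx^k-c),\qquad x^{k+1}=x^k-h_kB^T\tilde v^k,\qquad v^k\in K, \tag{5.2}$$

where $P_K$ is the projection onto $K$. We call $\tilde v^k_{ij}$ the *weights* of link $i$ in step $k$. Lemma 2.2 applies to each link separately.

3) *The offsets.* For $i\le q$, call the steps $k_{i-1}<k\le k_i$ *phase $i$*. For these steps, let $\tau_k:=\sum_{k\le l<k_i}h_l$ be the time remaining before step $k_i$. Given a trajectory, let $z_i(\tau)$ be the piecewise linear path on $[0,\mu_i]$ with $z_i(\tau_k)=z_i^k$. Extend it to $\tau>\mu_i$ with derivative $\delta_id_0$. Put

$$D_{ij}(\tau):=(w_{ij}-w_{i,j-1})(z_i(\tau)),\qquad\hat\ell_i:=\max\{\ell_i,\ x_i^{k_i}-C_1\delta_i\}.$$

We require that

$$\max_{\tau\ge T_j}D_{ij}(\tau)=-2\delta_i\quad(1\le j\le M),\qquad\max_{0\le j\le M}w_{ij}(\hat\ell_i,0)=-\delta_i. \tag{5.3}$$

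The first maximum is attained in $[T_j,T_j+\mu_i]$, since $D_{ij}$ decreases for $\tau>\mu_i$.

For a given trajectory, the first conditions in (5.3) determine the differences $c_{ij}-c_{i,j-1}$, and the last one determines $c_{i0}$. These offsets depend continuously on the trajectory. Conversely, the trajectory $(x^0,\ldots,x^t)$ of Algorithm 1 depends continuously on the offsets. By (5.2), it is bounded independently of them. The composition of the two maps is continuous with bounded range, so it has a fixed point by Brouwer's theorem.

Fix such offsets. Then (5.3) holds along the actual trajectory. Its last condition implies $c\ge0$, so $(0,0)$ is a saddle point and we have a test problem. By Lemma 2.2(a), (5.3) also has two consequences.

(A) In phase $i$, if $j\ge1$ and $\tau_k\ge T_j$, then $\tilde v_{ij}^k=0$.

(B) All weights of link $i$ vanish when $x_i\le\ell_i$ and $x_{i+1}=0$. For link $q+1$, the condition $x_{q+1}\le\ell_{q+1}$ suffices.

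4) *The trajectory.* We prove two statements by induction on $i\le q+1$.

(i) At iterate $k_{i-1}+1$, we have $x_i\ge\ell_i+a_i$, and all later coordinates vanish.

(ii) If $i>1$, link $i-1$ does not contribute to the update of $x_i$ whenever $x_i\ge\ell_i$.

Both hold for $i=1$. Assume them for some $i\le q$, and drop the index $i$ from $\delta_i,z_i,w_{ij},D_{ij},\tilde v_{ij}$. We first claim that, throughout phase $i$, the coordinates beyond $i+1$ stay zero and

$$x_i^k\ge\ell_i+C\delta,\qquad0\le x_{i+1}^k\le T_1\delta,\qquad z^{k+1}=z^k-h_k\sum_j\tilde v_j^kd_j. \tag{5.4}$$

Suppose this holds for the earlier steps of the phase. Then $x_i$ has decreased by at most $\mu_i\delta=a_i-C\delta$. By (A), $x_{i+1}$ has increased only in steps with remaining time less than $T_1$, and hence by at most $T_1\delta\le\ell_{i+1}$. This gives the two bounds at step $k$. By (ii) and (B), only link $i$ acts on the coordinates $i,i+1,\ldots$ in that step. The claim follows.

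On each segment of the path, $z'(\tau)=\sum_l\tilde v_ld_l$. We regard the extension as a segment with weight $\delta$ on $d_0$. By (A), only indices $l\le j$ occur when $\tau>T_{j+1}$. Thus, away from the breakpoints,

$$|D_j'(\tau)|\le\delta\quad(\tau>0),\qquad D_j'(\tau)\le-\kappa\sum_l\tilde v_l\quad(\tau>T_{j+1}). \tag{5.5}$$

It follows from (5.3) that $D_j(T_j)=-2\delta$, and so $|D_j(0)|\le(T_1+2)\delta$. Hence the values $w_j(z(0))$ differ from one another by at most $C_0\delta$.

Write $z(0)=(X,-Y)$. By (5.4), $\hat\ell_i=X-C_1\delta$ and $0\le Y\le T_1\delta$. An index $j$ attaining the last maximum in (5.3) therefore satisfies

$$w_j(z(0))\ge(-1+\kappa C_1-T_1)\delta=(C_0+1)\delta .$$

Since also $w_0(\hat\ell_i,0)\le-\delta$, we obtain

$$\delta\le w_0(z(0))\le C_1\delta. \tag{5.6}$$

The coordinate $x_i$ is nonincreasing during the phase, so $w_0\ge\delta$ at each of its steps. By Lemma 2.2(b), the weights add up to $\delta$. Now (5.5) gives

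$$D_j(0)\ge-2\delta+\kappa\delta(T_j-T_{j+1})-\delta T_{j+1}=2\delta\qquad(1\le j\le M).$$

By Lemma 2.2(a), all the weight in step $k_i$ is on $d_M$. That step increases $x_{i+1}$ by $\vartheta h_{k_i}\delta=\ell_{i+1}+a_{i+1}$, which proves (i) for $i+1$.

To prove (ii), consider any point $\hat z=(\hat X,-\hat Y)$ with $\hat Y\ge C_2\delta$. For $j\ge1$,

$$\begin{aligned}w_j(\hat z)&\le w_0(z(0))+C_0\delta+(\hat X-X)_+-\kappa(C_2-T_1)\delta\\&=w_0(z(0))+(\hat X-X)_+-(C_1+2)\delta .\end{aligned}$$

If $\hat X\ge X$, this is at most $w_0(\hat z)-2\delta$. Otherwise, it is at most $-2\delta$ by (5.6). In both cases the weight of $d_j$ vanishes, by Lemma 2.2(a). Since $d_0$ does not act on $x_{i+1}$, (ii) holds for $i+1$.

5) *The gap.* By (i) and (ii) for $i=q+1$, the coordinate $x_{q+1}$ decreases by at most $\mu_{q+1}\delta_{q+1}$ after step $k_q$, and it stays above $\ell_{q+1}$. The last entry of $Bx^t-c$ is thus at least $a-(\mu_{q+1}+1)\delta_{q+1}\ge a/2$.

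Let $y'$ have last entry $\min\{1,\delta_{q+1}/(\Lambda s)\}$ and all other entries zero. Since $\Phi(0,y^t)\le0$, we have $\operatorname{Gap}_1(u^t)\ge\Psi(u^t,(0,y'))\ge\Phi(x^t,y')$. This gives (5.1). □

### 5.2 Choice of the checkpoints

Consider a row of numbers $e_0,b_0,e_1,\ldots,b_{t-1},e_t$, with $e_k>0$ and $b_k\ge0$. For $\mathcal P\subseteq\{0,\ldots,t-1\}$, deleting the entries $b_k$ with $k\in\mathcal P$ cuts the row into pieces. Let $Z_1,\ldots,Z_{|\mathcal P|+1}$ be the sums of these pieces. With $p$ and $\vartheta_p$ as in Lemma 2.3, put

$$F(\mathcal P):=\prod_iZ_i\Big/\prod_{k\in\mathcal P}(\vartheta_pb_k)\ \in(0,\infty].$$

**Lemma 5.5.** *We have $\min_{\mathcal P}F(\mathcal P)\le\big(\sum_{k=0}^te_k^{1/p}\big)^p$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Denote the minimum by $U(b)$. It is positive and continuous in $b\ge0$. It tends to zero as $\|b\|\to\infty$: pass to a subsequence along which each $b_k$ is bounded or tends to infinity, and cut at the latter entries. We may therefore assume that $b$ maximizes $U$. Call $\mathcal P$ *tight* if $F(\mathcal P)=U(b)$. No small change of $b$ can increase $F$ on all tight sets.

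Tight sets contain only indices with $b_k>0$. Adding such a cut, with new pieces of sums $X$ and $Y$, multiplies $F$ by

$$\frac{XY}{\vartheta_pb_k(X+b_k+Y)}.$$

This factor is strictly increasing in $X$ and in $Y$. Adding the elements of $\mathcal P\setminus\mathcal Q$ one at a time to $\mathcal Q$ and to $\mathcal P\cap\mathcal Q$, we obtain, for tight $\mathcal P$ and $\mathcal Q$,

$$F(\mathcal P\cup\mathcal Q)\,F(\mathcal P\cap\mathcal Q)\le F(\mathcal P)\,F(\mathcal Q).$$

The inequality is strict if the two sets are nonempty and disjoint. Hence any two nonempty tight sets have a nonempty tight intersection.

A nonempty tight set exists, since otherwise increasing some $b_k$ would increase $U$. So there is a nonempty tight set $\mathcal P_0$ contained in all nonempty tight sets. The empty set is tight as well, since otherwise decreasing some $b_k$ with $k\in\mathcal P_0$ would increase $U$.

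Suppose that $\mathcal P_0$ contains distinct $k,l$, with $b_k\ge b_l$. Replace these entries by $b_k+\xi$ and $b_l-\xi+\xi^3$, where $\xi>0$ is small. Their sum increases and their product decreases, so $F$ increases on all tight sets. This is impossible, and therefore $\mathcal P_0=\{k\}$.

Let $X$ and $Y$ be the sums on the two sides of $b_k$. Then

$$U(b)=X+b_k+Y=\frac{XY}{\vartheta_pb_k}.$$

No further cuts decrease $F(\{k\})$, so $X$ and $Y$ are the minima for the two shorter rows. The induction hypothesis and Lemma 2.3 finish the proof. □

### 5.3 Proof of Theorem 5.1

Choose $p$ with $\nu<p/2<\nu+\varepsilon$. Then choose $M$ so large that $\lambda:=\vartheta/\vartheta_p>1$. All constants below depend only on $\varepsilon$.

Algorithm 1 and the gap are invariant under exchanging the two variables and the sign of $\Phi$. We may thus assume that $s\le r$, so that $\gamma:=(rs)^{-1/2}\le1/s$.

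Apply Lemma 5.5 with

$$b_k:=(h_k-C)_+,\qquad e_0=\cdots=e_{t-1}:=C,\qquad e_t:=Ct^p .$$

Let $\mathcal P=\{k_1<\cdots<k_q\}$ minimize $F$, and put $W:=C(2t)^p$. Then $F(\mathcal P)\le W$, and $h_{k_i}>C$ for all $i$. No piece can be improved by further cuts, so Lemma 5.5 also bounds the sum of each piece. Thus

$$\mu_i+C\le Z_i\le W\quad(1\le i\le q+1),\qquad Z_{q+1}\ge2^{-p}W .$$

The number $a$ in Lemma 5.4 satisfies

$$a\ge\lambda^qZ_{q+1}/F(\mathcal P)\ge\lambda^qZ_{q+1}/W .$$

In particular, $a\ge2^{-p}$ and $a/(\mu_{q+1}+C)\ge\lambda^q/W$. By (5.1), there is a constant $c'>0$ such that some test problem has

$$\operatorname{Gap}_1(u^t)\ge c'\min\{1,\ \lambda^q\gamma t^{-p}\}. \tag{5.7}$$

On the other hand, the number $\Sigma$ in Lemma 5.2 satisfies

$$\Sigma\le t\gamma^2\qquad\text{and}\qquad\Sigma\le q\gamma^2+2\Lambda^2\sum_i\mu_i\le q\gamma^2+2\Lambda^2(q+1)W. \tag{5.8}$$

There are three cases.

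1) If $\lambda^q\gamma\ge t^{p/2}$, then (5.7) gives a gap of at least $c't^{-p/2}$.

2) If $\gamma\le1$, then $\Sigma\le t$, and Lemma 5.2 gives a gap of at least $(6t)^{-1/2}$.

3) Otherwise, $\gamma^2<t^p$ and $\lambda^q<t^{p/2}$, so $q=O(\log t)$. By (5.8), $\Sigma=O(t^p\log(2t))$. Lemma 5.2 gives a gap of at least a constant times $t^{-p/2}/\sqrt{\log(2t)}$.

In each case the gap is at least $c_\varepsilon t^{-\nu-\varepsilon}$. □

## 6 Conclusions

Step sizes alone improve the non-ergodic order of a primal-dual algorithm on the whole class (1.1). For Algorithm 1 with fixed $r,s$ and predetermined positive correction step sizes, chosen for a given horizon, the best dimension-free exponent for the restricted duality gap is exactly $\frac12\log_2(1+\sqrt2)$. It lies strictly between the exponent $\frac12$ of constant steps and the exponent 1 of averaging or anchoring.

Our constants are large, and we make no claim about practical speed. Two questions are left open: the best rate that a single schedule can guarantee at every iteration, and whether varying $r$ and $s$ from step to step can give an exponent above $\nu$.
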